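\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\pder}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ord}{ord}

\title{Depth removes spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a sufficiently deep residual network with softplus, SiLU, GELU or erf activation has no spurious local minima in the near-identity region. This holds for every convex $C^2$ loss and almost every input that does not already minimize it. The width may be as small as three, however many samples there are, and no regularizer is used. The region consists of the networks whose $k$ weight matrices have norm $O(1/k)$, with an arbitrary constant, and it contains networks that fit almost any labels exactly. More generally, away from the identity the map from weights to features is open, so local minima reduce to those of a model with free features. This gives nonlinear counterparts of theorems of Hardt and Ma and of Zhang on linear networks. The proof derives equations from the second order condition and shows by an algebraic degeneration that they are inconsistent. It gives no explicit bound on the depth.
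\end{abstract}

\section{Introduction}\label{sec:intro}

Why does local search succeed on deep networks, whose training loss is far from convex? For linear networks the landscape is well understood. Baldi and Hornik~\cite{baldi} and Kawaguchi~\cite{kawaguchi} ruled out spurious local minima for the quadratic loss, and Laurent and von Brecht~\cite{laurent} did so for convex losses when there is no bottleneck. Zhang~\cite{zhang} reduced the question for any convex differentiable loss to two layers, and ended by asking whether anything similar happens for nonlinear networks.

For nonlinear networks the main positive results rely on width. They typically need a layer with as many units as there are samples, or a limit with infinitely many units, and depth plays no helpful role in them. In this paper we show that depth alone can remove the spurious local minima of a nonlinear network whose width is fixed.

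We study the residual network with one weight matrix per block. The columns of $X\in\R^{m\times n}$ are $n$ inputs, the weights are $M=(M_1,\ldots,M_k)$ with $M_l\in\R^{m\times m}$, and
\begin{equation}\label{eq:net}
X_0=X,\qquad X_l=X_{l-1}+M_l\,\sigma(X_{l-1}),\qquad L_k(M)=f(X_k).
\end{equation}
\emph{Throughout, $m\geq3$ and $n\geq1$ are arbitrary, and $\sigma$ is softplus, SiLU, GELU or erf, applied entrywise.} The labels and any fixed readout layer are part of $f$. We work in the near-identity region
\[
\B_k(R)=\{M : \|M_l\|<R/k\ \text{ for all } l\}.
\]
This is the scaling of neural ODEs. Hardt and Ma~\cite{hardt} showed that deep \emph{linear} residual networks have a benign landscape there. Each layer is close to the identity, but $R$ is arbitrary, so the whole network need not be.

\begin{theorem}\label{thm:main}
Let $f:\R^{m\times n}\to\R$ be convex and $C^2$. The following holds for almost every $X$ that is not a minimizer of $f$. For every $R>0$ there are $k_0$ and $\eta>0$ such that, for all $k\geq k_0$ and $M\in\B_k(R)$,
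\[
\max\bigl\{\|\nabla L_k(M)\|,\ -\lambda_{\min}(\nabla^2L_k(M))\bigr\}\ \geq\ \eta\,\|f'(X_k)\|.
\]
In particular, every second order critical point of $L_k$ in $\B_k(R)$, and hence every local minimum there, is a global minimum and has loss $\min f$.
\end{theorem}

The network is finite, the conclusion is exact, and nothing is assumed about the rank of the weights or of the hidden features. To our knowledge this is the first such result for a standard nonlinear architecture whose width does not depend on the number of samples.

Theorem~\ref{thm:main} comes from a structural property of the network. Let $\Delta(M)=\max_l\|X_l-X\|$ measure how far the network moves its inputs. Once a deep network moves them by a fixed amount, every loss has a direction of negative curvature.

\begin{theorem}\label{thm:curv}
There is a nonzero real analytic function $Q$ on $\R^{m\times n}$, depending only on $\sigma,m,n$, with the following property. If $Q(X)\neq0$, then for all $R,\eps>0$ there are $k_0$ and $\eta>0$ such that
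\[
\lambda_{\min}(\nabla^2L_k(M))\leq-\eta\,\|f'(X_k)\|
\]
for all $k\geq k_0$, all $M\in\B_k(R)$ with $\Delta(M)>\eps$, and every function $f$ that is $C^2$ near $X_k$ with $f'(X_k)\neq0$.
\end{theorem}

Here $f$ need not be convex, and $k_0$ and $\eta$ do not depend on it. This uniformity gives a reduction in the spirit of~\cite{zhang}. It applies to any trainable model placed on top of the residual layers, smooth or not.

\begin{corollary}\label{cor:open}
In the setting of Theorem~\ref{thm:curv}, let $k\geq k_0$. The map $M\mapsto X_k$ is open on $\mathcal U=\{M\in\B_k(R):\Delta(M)>\eps\}$. Consequently, for any function $F(Z,\theta)$, if $(M,\theta)$ is a local minimum of $F(X_k,\theta)$ with $M\in\mathcal U$, then $(X_k,\theta)$ is a local minimum of $F$.
\end{corollary}

For a linear head $F=g(A_j\cdots A_1Z)$, each such local minimum of the nonlinear network is thus a local minimum of a linear network, to which~\cite{laurent,zhang} apply. For the quadratic loss we can also remove the condition on $\Delta$.

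\begin{corollary}\label{cor:square}
Let $d\leq m$ and $L(M,A)=\|AX_k-Y\|^2$, where $Y\in\R^{d\times n}$ and the readout $A\in\R^{d\times m}$ is also trained. For almost every $(X,Y)$, every $R>0$ and all sufficiently large $k$, every local minimum of $L$ with $M\in\B_k(R)$ has zero loss.
\end{corollary}

Theorem~\ref{thm:main} also shows that all saddle points in the region are strict, which has a consequence for training.

\begin{corollary}\label{cor:flow}
In Theorem~\ref{thm:main}, suppose that $f$ is real analytic, fix $R$, and let $k$ be sufficiently large. From almost every initial point in $\B_k(R)$, the gradient flow of $L_k$ either leaves $\B_k(R)$ or converges to a global minimum.
\end{corollary}

Finally, the region does contain global minima, and at small depth it does contain spurious ones.

\begin{proposition}\label{prop:exist}
Let $f(Z)=\|Z-Y\|^2$ with $Y\in\R^{m\times n}$.
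\begin{enumerate}
\item[(a)] For almost every $(X,Y)$ there is an $R$ such that $\B_k(R)$ contains a point of zero loss for all sufficiently large $k$.
\item[(b)] If $n\geq3m$ and $R>0$, then $L_2$ has a spurious local minimum in $\B_2(R)$ for all $(X,Y)$ in a nonempty open set.
\end{enumerate}
\end{proposition}

The depth $k_0$ comes from a compactness argument. It depends on the data and on $R$, and we have no explicit bound for it. We make no claim outside $\B_k(R)$, and we do not prove that training stays inside.

\paragraph{Overview of the proof.} A second order condition is usually a system of inequalities. In a deep residual network it also yields equations. Perturbations of neighboring layers that sum to zero cancel to first order, and what remains is a quadratic form most of whose diagonal entries vanish. Such a form is semidefinite only if the corresponding off-diagonal entries vanish too. If Theorem~\ref{thm:curv} failed, then in the limit $k\to\infty$ the features and the backpropagated gradient would move along a curve on which about $m^3$ equations hold.

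This is not yet a contradiction, because the gradient has $mn$ entries and $n$ is arbitrary. Differentiating the equations repeatedly is not possible either, since the limiting weights are only measurable. We instead consider all polynomial identities that hold along such curves, which turns the problem into one about a derivation of a function field. We then degenerate the field so that the features and the gradient freeze while $\sigma'$ keeps moving. In the limit the equations say that an exponential sum has a curve of critical points. Its exponents are in general position, and this makes such a curve impossible for every $n$.

\subsection{Related work}

The closest earlier results concern near-identity residual networks. Bartlett, Evans and Long~\cite{bartlett} extended~\cite{hardt} to nonlinear layers when each layer may be perturbed by an arbitrary function. As Yun, Sra and Jadbabaie~\cite{yun} point out, this does not imply a statement about finitely many parameters. In parameter space, \cite{shamir,kb} for one block and~\cite{yun} for many blocks compare local minima with the best \emph{linear} predictor. Lu et al.~\cite{lu} prove global optimality of local minimizers in a mean-field model, where the variable is a measure on the weights. Barboni, Peyr\'e and Vialard~\cite{barboni} and Marion et al.~\cite{marion} prove local Polyak--\L ojasiewicz inequalities when the hidden width grows with $n$, linearly in the case of~\cite{marion}.

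For plain networks, the landscape theorems of~\cite{nguyenhein,nguyen} assume a layer with about $n$ units, and even wide smooth networks can have spurious local minima~\cite{ding}. Other results add connections directly to the output~\cite{nmh}, sometimes together with a regularizer~\cite{liang}. Recently Zimmermann et al.~\cite{zimmermann} studied the removal of spurious minima by skip connections in a shallow teacher--student model with planar features. The use of open maps to transfer local minima is developed in~\cite{nouiehed}.

Several of our tools are borrowed. Our equations are a discrete strengthening of the Goh condition in optimal control~\cite{goh}; see~\cite[Chapter~20]{as}, which also relates second order conditions to openness. Chitour, Jean and Tr\'elat~\cite{cjt} showed that a \emph{generic} distribution of rank at least three has no nontrivial singular curves satisfying the Goh condition. That theorem does not apply here, since our vector fields are fixed and act identically on all samples. Lemma~\ref{lem:key} takes its place. Closing an ideal under radicals and Jacobian determinants is an idea from Kohn's multiplier ideals~\cite{kohn}, and Lemma~\ref{lem:exp} is a differential version of a Newton polytope argument~\cite{kouch}. Interpolation by Lie brackets, as in Proposition~\ref{prop:exist}(a), follows~\cite{clt,asar}.

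\section{Preliminaries}

This section fixes the notation, lists the properties of $\sigma$ that we use, and quotes three known theorems.

\paragraph{Residual networks.} The letters $a,b,c$ index the $m$ channels and $i$ indexes the $n$ samples. We write $e_a$ for the standard basis of $\R^m$ and $\odot$ for the entrywise product. Norms and inner products are the Frobenius ones. A layer is an Euler step along a linear combination of the vector fields $T_{ab}(Z)=e_ae_b^T\sigma(Z)$ on $\R^{m\times n}$. All four activations are real analytic and Lipschitz, so these vector fields are complete.

\paragraph{Derivative.} We write $f'$ for the gradient of $f$, as a matrix. The gradient $P_l$ of the loss with respect to $X_l$ satisfies
\begin{equation}\label{eq:back}
P_k=f'(X_k),\qquad P_{l-1}=P_l+\sigma'(X_{l-1})\odot(M_l^TP_l),\qquad \pder{L_k}{M_l}=P_l\,\sigma(X_{l-1})^T.
\end{equation}

\paragraph{Local minimum.} A local minimum is \emph{spurious} if its value exceeds the infimum over all parameters. A \emph{second order critical point} has zero gradient and positive semidefinite Hessian. ``Almost every'' refers to Lebesgue measure. We use two standard facts: a nonzero real analytic function on $\R^N$ is nonzero almost everywhere, and the derivative of a locally Lipschitz function vanishes almost everywhere on its zero set.

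\paragraph{Activations.} To each activation we attach two or three functions of $x$, called \emph{generators}, and to each generator an integer \emph{weight}. One generator is called $E$, and we put $\kappa=E'/E$. Below $\Phi$ is the standard normal distribution function.
\begin{center}\small
\begin{tabular}{llllll}
 & generators & weights & $\sigma$ & $\sigma'$ & $\kappa$\\ \hline
softplus & $S=\log(1+e^x),\ E=S'$ & $0,1$ & $S$ & $E$ & $1-E$\\
SiLU & $x,\ E=1/(1+e^x)$ & $-2,1$ & $x(1-E)$ & $(1+xE)(1-E)$ & $E-1$\\
GELU & $x,\ \Phi,\ E=\Phi'$ & $-1,0,0$ & $x\Phi$ & $\Phi+xE$ & $-x$\\
erf & $x,\ S=\operatorname{erf}x,\ E=S'$ & $-1,0,0$ & $S$ & $E$ & $-2x$
\end{tabular}
\end{center}
In each row the derivatives of the generators are polynomials in the generators. The generators are also algebraically independent over $\R$. In the first two rows this is the transcendence of the exponential function (for softplus, $1-E=e^{-S}$). In the last two we use in addition Liouville's theorem that $\Phi$ and erf are not elementary.

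For a polynomial $h$ in the generators, let $\ord h$ be the least weight of its monomials, and let $\bar h$ be the sum of its terms of that weight. We extend $\ord$ to quotients by subtraction, and write $\bar\sigma'$ for $\overline{\sigma'}$. In the four cases $(\bar\sigma,\bar\sigma',\bar\kappa)$ equals
\[
(S,E,1),\qquad(x,xE,-1),\qquad(x\Phi,xE,-x),\qquad(S,E,-2x).
\]
The following properties can be read off.
\begin{enumerate}
\item[(A1)] $\ord\sigma'=\ord\sigma+\ord\kappa+1$, and $\ord(y'/y)>\ord\kappa$ for every generator $y\neq E$.
\item[(A2)] $\bar\sigma$, $\bar\kappa$ and $\bar\sigma'/E$ do not involve $E$.
\item[(A3)] Take independent copies of the generators indexed by $1,\ldots,m$. For each $a$, the monomials $\bar\kappa_a\bar\sigma_1,\ldots,\bar\kappa_a\bar\sigma_m$ are algebraically independent.
\end{enumerate}

\paragraph{Derivations.} All fields have characteristic zero. Let $\xi_1,\ldots,\xi_r$ be $C$-derivations of a polynomial ring over a field $C$. Let $\p$ be a prime ideal and $K$ the fraction field of the quotient. For $w\in K^r$, the combination $\sum_jw_j\xi_j$ induces a $C$-derivation of $K$ exactly when
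\begin{equation}\label{eq:tangent}
\sum_jw_j\,\xi_jh=0\ \text{ in }K\quad\text{for all }h\in\p.
\end{equation}
This is a linear system in $w$ with coefficients in $K$. If it has a nonzero solution over an extension of $K$, it therefore has one over $K$.

\bigskip

We need the following known results.

\begin{theorem}[Laurent and von Brecht~\cite{laurent}]\label{thm:lvb}
Let $g:\R^{d\times n}\to\R$ be convex and differentiable, and let $m\geq\min(d,n)$. If $(A,Z)\in\R^{d\times m}\times\R^{m\times n}$ is a local minimum of $g(AZ)$, then $AZ$ minimizes $g$.
\end{theorem}

\begin{theorem}[Chow and Rashevskii; see~\cite{sussmann} for this form]\label{thm:chow}
Suppose that a family of smooth complete vector fields and their iterated brackets span $\R^N$ at every point of a connected open set $\Omega$. For any $X,Y\in\Omega$ there are members $T_1,\ldots,T_r$ of the family and $\tau^*\in\R^r$ such that the map $\tau\mapsto e^{\tau_rT_r}\circ\cdots\circ e^{\tau_1T_1}(X)$ sends $\tau^*$ to $Y$ and is a submersion at $\tau^*$.
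\end{theorem}

\begin{theorem}[see {\cite[Theorem~4 and Section~6]{bah}}]\label{thm:flow}
Every bounded gradient flow trajectory of a real analytic function converges to a critical point. The initial points whose trajectory converges to a critical point with a negative Hessian eigenvalue form a null set.
\end{theorem}

\section{Proofs}

For $Z,P\in\R^{m\times n}$ put
\[
G_{abc}(Z,P)=\sum_{i=1}^nP_{ci}\,\sigma'(Z_{ai})\,\sigma(Z_{bi}).
\]
A \emph{Goh curve} consists of Lipschitz maps $Z,P:[0,1]\to\R^{m\times n}$, with $P$ nowhere zero, and a bounded measurable map $W:[0,1]\to\R^{m\times m}$, such that almost everywhere
\begin{equation}\label{eq:ode}
\dot Z=W\sigma(Z),\qquad\dot P=-\sigma'(Z)\odot(W^TP),
\end{equation}
and such that for every $s\in[0,1]$
\begin{equation}\label{eq:goh}
G_{abc}(Z(s),P(s))=0\qquad\text{unless }a=b=c.
\end{equation}
Most of the work goes into the following lemma.

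\begin{lemma}\label{lem:key}
There is a nonzero real analytic function $Q$ on $\R^{m\times n}$ such that $Z$ is constant on every Goh curve with $Q(Z(0))\neq0$.
\end{lemma}

We derive Theorems~\ref{thm:curv} and~\ref{thm:main} from it before giving its proof.

\begin{proof}\textbf{(Theorem~\ref{thm:curv})}
Take $Q$ from Lemma~\ref{lem:key}, and suppose that the theorem fails for some $X,R,\eps$. After rescaling the losses, we have a sequence of depths $k\to\infty$, with weights $M\in\B_k(R)$ and losses $f$ depending on $k$, such that
\begin{equation}\label{eq:contra}
\Delta(M)>\eps,\qquad\|P_k\|=1,\qquad\lambda_{\min}(\nabla^2L_k(M))\geq-o(1).
\end{equation}

Since $\sigma$ is Lipschitz, (\ref{eq:net}) and (\ref{eq:back}) show that $X_l$ and $P_l$ are uniformly bounded and change by $O(1/k)$ from one layer to the next. Interpolate them linearly between the times $l/k$, and put $W^k=kM_l$ on $((l-1)/k,l/k]$. Along a subsequence the interpolants converge uniformly to Lipschitz maps $Z,P$, and $W^k$ converges weak-$*$ in $L^\infty$ to some $W$. Both recursions are linear in the weights, so their summed forms pass to the limit and give (\ref{eq:ode}). We have $Z(0)=X$ and $\max_s\|Z(s)-X\|\geq\eps$. Also $P$ solves a linear equation and $\|P(1)\|=1$, so it is nowhere zero. To contradict Lemma~\ref{lem:key} it remains to prove (\ref{eq:goh}).

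Fix $s$, write $Z=Z(s)$ and $P=P(s)$, and define a bilinear form on $\R^{m\times m}$ by
\[
B(U,V)=\bigl\langle P,\ U\bigl(\sigma'(Z)\odot(V\sigma(Z))\bigr)\bigr\rangle.
\]
Let $j=3(mn+1)$, and let $\Psi(Z;V_1,\ldots,V_j)$ be the output of $j$ layers with input $Z$ and weights $V_1,\ldots,V_j$. In the Taylor expansion of $\ip{P}{\Psi(Z;\cdot)}$ at zero, the quadratic term is
\[
H(V_1,\ldots,V_j)=\sum_{r<r'}B(V_{r'},V_r).
\]

We claim that $H$ is not negative definite on any subspace $\mathcal V$ of dimension $mn+1$. Suppose it is. Choose $0\leq l\leq k-j$ with $l/k\to s$. As a function of the layers $l+1,\ldots,l+j$, the loss has the form $g(\Psi(X_l;\cdot))$ with $g'(X_{l+j})=P_{l+j}$. The differential of $\Psi(X_l;\cdot)$ at $(M_{l+1},\ldots,M_{l+j})$ has rank at most $mn$, so it kills a unit vector $v\in\mathcal V$. In this direction $g''$ does not contribute, and the second derivative of $L_k$ is
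\[
\ip{P_{l+j}}{D^2\Psi[v,v]}=2H(v)+o(1).
\]
Here we used that $X_l\to Z$, that $P_{l+j}\to P$, and that the $j$ weights tend to zero. The right side stays below a negative constant, contrary to (\ref{eq:contra}). This proves the claim.

Now divide the $j$ layers into $mn+1$ consecutive triples. Given $U$ and $V$, put $\alpha_\nu\cdot(U,V,-U-V)$ in the $\nu$-th triple, where $\alpha_\nu\in\R$. Each triple sums to zero, so the terms of $H$ that involve two different triples cancel, and
\[
H=-\bigl(B(U,U)+B(U,V)+B(V,V)\bigr)\sum_\nu\alpha_\nu^2.
\]
The claim gives $B(U,U)+B(U,V)+B(V,V)\leq0$ for all $U,V$. Take $U=\alpha e_ce_a^T$ and $V=\beta e_ae_b^T$, so that $B(U,V)=\alpha\beta\,G_{abc}$. If $c\neq a$, then $B(U,U)=0$, and letting $\alpha\to\pm\infty$ with $\beta=1$ shows $G_{abc}=0$. If $a\neq b$, then $B(V,V)=0$, and we let $\beta\to\pm\infty$ instead. This proves (\ref{eq:goh}).
\end{proof}

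To handle the networks that barely move their inputs, we use a bracket computation.

\begin{lemma}\label{lem:bracket}
The fields $T_{ab}$ and their iterated brackets span $\R^{m\times n}$ at every point of a connected open set $\Omega$ of full measure.
\end{lemma}

\begin{proof}
Let $\Omega$ consist of those $Z$ that have at most one zero entry, and for which there are no $a\neq b$ and $i\neq j$ with both $Z_{ai}^2=Z_{aj}^2$ and $\sigma(Z_{bi})^2=\sigma(Z_{bj})^2$. The complement is a finite union of closed analytic sets of codimension at least two. So $\Omega$ is open, connected and of full measure.

Fix $Z\in\Omega$ and a channel $c$. As $m\geq3$, we can choose $a,b$ so that $a,b,c$ are distinct and row $b$ has no zero entry. Put $\alpha_i=Z_{ai}$ and $\beta_i=\sigma(Z_{bi})\neq0$. Only row $c$ of the field $(\operatorname{ad}T_{ab})^rT_{ca}$ is nonzero, and at $Z$ its entries are $\beta_i^r\sigma^{(r)}(\alpha_i)$. By analyticity, these rows span $\R^n$ if the functions $\tau\mapsto\sigma''(\alpha_i+\beta_i\tau)$ are linearly independent.

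The pairs $(\alpha_i,\beta_i)$ are distinct up to sign. For GELU and erf, the functions are nonzero polynomials times Gaussians whose exponents have nonconstant differences, so they are independent. For softplus and SiLU, $\sigma''$ is meromorphic with poles exactly at the odd multiples of $\pi\sqrt{-1}$. In a nontrivial linear combination choose a term with the largest $|\beta_i|$. Its pole at $\tau=(\pi\sqrt{-1}-\alpha_i)/\beta_i$ is shared by no other term, so the combination is nonzero.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
Let $N=\{Z:f'(Z)\sigma(Z)^T=0\}$. For a smooth vector field $T$, the function $Tf=\ip{f'}{T}$ is $C^1$, and $T_{ab}f=0$ on $N$. If $Tf$ and $T'f$ vanish almost everywhere on $N$, then so do their derivatives, and hence so does $[T,T']f$. Lemma~\ref{lem:bracket} now shows that $f'=0$ almost everywhere on $N$. Thus almost every $X$ that is not a minimizer of $f$ satisfies $X\notin N$ and $Q(X)\neq0$.

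For such $X$, continuity gives $\eps,\eta_1>0$ with $\|f'(Z)\sigma(Z')^T\|\geq\eta_1\|f'(Z)\|$ whenever $Z$ and $Z'$ are within $\eps$ of $X$. If $\Delta(M)\leq\eps$, then (\ref{eq:back}) with $l=k$ gives $\|\nabla L_k\|\geq\eta_1\|f'(X_k)\|$. If $\Delta(M)>\eps$, we apply Theorem~\ref{thm:curv}. This proves the inequality. At a second order critical point it forces $f'(X_k)=0$, and then $X_k$ minimizes $f$ by convexity.
\end{proof}

The proof of Lemma~\ref{lem:key} needs two algebraic lemmas. The first lets us pass to leading terms in a differential field.

Let $K$ be an extension of a field $C$ with transcendence basis $y_1,\ldots,y_r$, and let $\omega_1,\ldots,\omega_r$ be integers. Let $\bar K$ be the algebraic closure of a rational function field $C(z_1,\ldots,z_r)$, and let $\mathbb P$ be the field of Puiseux series in $t$ over $\bar K$. Since $\mathbb P$ is algebraically closed, the substitution $y_j\mapsto t^{\omega_j}z_j$ extends to a $C$-embedding $K\subset\mathbb P$. We call it an \emph{expansion} of $K$ with weights $\omega_j$. For $u\in K$, we write $\ord u$ for its order in $t$, with $\ord0=\infty$, and $[u]_\theta\in\bar K$ for its coefficient of $t^\theta$. The order of a vector or matrix is the least order of its entries.

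\begin{lemma}\label{lem:lead}
Fix an expansion of $K$. Let $\delta$ be a $C$-derivation of $K$, and let $\mu\in\mathbb Q$ satisfy $\ord(\delta y_j/y_j)\geq\mu$ for all $j$. Then there is a $C$-derivation $\bar\delta$ of $\bar K$ such that
\[
\bar\delta\,[u]_\theta=[\delta u]_{\theta+\mu}\qquad\text{whenever }u\in K\text{ and }\ord u\geq\theta.
\]
\end{lemma}

\begin{proof}
Extend $D_j=z_j\,\partial/\partial z_j$ to $\bar K$, and then to $\mathbb P$ by acting on coefficients. The derivation $\sum_j(\delta y_j/y_j)D_j$ of $\mathbb P$ agrees with $\delta$ on $C(y_1,\ldots,y_r)$, and therefore on its algebraic extension $K$. Comparing coefficients shows that $\bar\delta=\sum_j[\delta y_j/y_j]_\mu D_j$ has the required property.
\end{proof}

We say that $\Lambda_1,\ldots,\Lambda_n\in C^m$ are \emph{in general position} if any $m$ or fewer of them are linearly independent and any $m+1$ of them are affinely independent. When the $r_i$ are constant, the next lemma is an algebraic form of the statement that $v\mapsto\sum_ir_ie^{\ip{\Lambda_i}{v}}$ has no curve of critical points.

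\begin{lemma}\label{lem:exp}
Let $\delta$ be a derivation of a field $K$, let $C=\ker\delta$, and let $\Lambda_1,\ldots,\Lambda_n\in C^m$ be in general position. Let $w\in K^m$ be nonzero, and let $u_1,\ldots,u_n\in K$ be nonzero with $\delta u_i=\ip{\Lambda_i}{w}u_i$. Suppose that $r_1,\ldots,r_n\in K$ satisfy $\delta r_i=\gamma_iw_c$, for a fixed index $c$ and some $\gamma_i\in C$. If $\sum_ir_iu_i\Lambda_i=0$, then all $r_i=0$.
\end{lemma}

\begin{proof}
We first show that no extension of $C$ equipped with a $C$-derivation $\delta$ contains nonzero vectors $q=(q_1,\ldots,q_n)$ and $w$ with
\begin{equation}\label{eq:toric}
\sum_iq_i\Lambda_i=0,\qquad\delta q_i=\ip{\Lambda_i}{w}q_i\quad\text{for all }i.
\end{equation}
Suppose otherwise, and take a solution with as few nonzero $q_i$ as possible. Apply the remark after (\ref{eq:tangent}) to the derivations $\sum_i(\Lambda_i)_b\,q_i\,\partial/\partial q_i$, $1\leq b\leq m$. It lets us change $w\neq0$ and $\delta$ so that the field is $C(q)$.

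By linear independence, at least $m+1$ of the $q_i$ are nonzero. By affine independence, the corresponding values $\ip{\Lambda_i}{w}$ are not all equal. Say $q_1q_2\neq0$ and $\ip{\Lambda_1}{w}\neq\ip{\Lambda_2}{w}$. Then $q_2/q_1$ has nonzero derivative, so it is transcendental over $C$. Complete it to a transcendence basis using some of the $q_i$. Expand with weight $1$ on $q_2/q_1$ and weight $0$ on the rest. The logarithmic derivatives of the basis elements are $C$-linear forms in $w$, so Lemma~\ref{lem:lead} applies with $\mu=\ord w$. For $\theta=\ord q$, the nonzero vectors $[q]_\theta$ and $[w]_\mu$ solve (\ref{eq:toric}) for $\bar\delta$. But $[q_2]_\theta=0$, because $\ord q_2=\ord q_1+1$. This contradicts minimality.

Now suppose that some $r_i\neq0$, and put $q_i=r_iu_i$. If all $\delta r_i=0$, then $q$ and $w$ solve (\ref{eq:toric}), which is impossible. Otherwise $w_c\neq0$ and some $\gamma_j\neq0$. The element $\rho=r_j/\gamma_j$ has $\delta\rho=w_c\neq0$, so it is transcendental over $C$. Moreover $r_i-\gamma_i\rho\in C$, so $r_i=h_i(\rho)$ for polynomials $h_i$ over $C$.

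Using the remark after (\ref{eq:tangent}) again, change $w\neq0$ and $\delta$ so that the field is $C(\rho,u)$, keeping the equations $\delta\rho=w_c$ and $\delta u_i=\ip{\Lambda_i}{w}u_i$. Complete $\rho$ to a transcendence basis using some of the $u_i$. Expand with weight $-1$ on $\rho$ and weight $0$ on the rest. Lemma~\ref{lem:lead} applies with $\mu=\ord w$. Whenever $q_i\neq0$,
\[
\delta q_i=\Bigl(\ip{\Lambda_i}{w}+w_c\,\frac{h_i'(\rho)}{h_i(\rho)}\Bigr)q_i,\qquad\ord\frac{h_i'(\rho)}{h_i(\rho)}\geq1.
\]
Hence $[q]_{\ord q}$ and $[w]_\mu$ solve (\ref{eq:toric}) for $\bar\delta$, which is again impossible.
\end{proof}

We can now prove the main lemma.

\begin{proof}\textbf{(Lemma~\ref{lem:key})}

\emph{Step 1: from curves to a derivation.} Take a variable $y_{ai}$ for each generator $y$ and each pair $(a,i)$, and a further variable $P_{ai}$ for each pair. Let $\R[y,P]$ be the polynomial ring in all of them. We evaluate its elements at $(Z,P)$ by setting $y_{ai}=y(Z_{ai})$. Write $y'_{ai},\sigma_{ai},\sigma'_{ai},\kappa_{ai}\in\R[y]$ for the polynomials that express these functions of $Z_{ai}$. In particular $G_{abc}\in\R[y,P]$. Define $m^2$ derivations $\xi_{ab}$ of this ring by requiring that, for every matrix $W$, the combination $\delta=\sum W_{ab}\xi_{ab}$ satisfies
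\begin{equation}\label{eq:delta}
\delta y_{ai}=y'_{ai}\sum_bW_{ab}\sigma_{bi},\qquad\delta P_{ci}=-\sigma'_{ci}\sum_aW_{ac}P_{ai}.
\end{equation}
By (\ref{eq:ode}), the derivative of a polynomial $h$ along a Goh curve is $\sum W_{ab}(s)\,\xi_{ab}h$.

Let $I$ be the set of polynomials that, along every Goh curve, vanish for almost every $s$ with $W(s)\neq0$. This is a radical ideal, and it contains $G_{abc}$ unless $a=b=c$. It is homogeneous in $P$, because multiplying $P$ by a nonzero constant preserves Goh curves. If $h\in I$, the derivative of $h$ along a Goh curve also vanishes for almost every $s$ with $W(s)\neq0$. So for $h_1,\ldots,h_{m^2}\in I$, the square matrix $(\xi_{ab}h_j)$ has the nonzero vector $W(s)$ in its kernel for almost every such $s$. It follows that
\begin{equation}\label{eq:det}
\det(\xi_{ab}h_j)\in I.
\end{equation}

Write $I$ as the intersection of its finitely many minimal primes. They are homogeneous in $P$. We will show that each of them contains either a nonzero element of $\R[y]$ or all the $P_{ai}$. This proves the lemma. Indeed, let $Q\in\R[y]$ be the product of one such element from each prime of the first kind. Then $QP_{ai}\in I$ for all $a,i$. The generators are algebraically independent, so $Q$ is a nonzero analytic function of $Z$. On a Goh curve $P$ is nowhere zero, so $W(s)=0$ for almost every $s$ with $Q(Z(s))\neq0$. If $Q(Z(0))\neq0$, the set $\{s:Z(s)=Z(0)\}$ is therefore both open and closed in $[0,1]$, and $Z$ is constant.

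Suppose then that a minimal prime $\p$ is of neither kind, and let $K$ be the fraction field of $\R[y,P]/\p$. Thus $K$ contains the rational function field $\R(y)$, and $P\neq0$ in $K$. Choose $g\notin\p$ lying in all the other minimal primes. For $h_j\in\p$ we have $gh_j\in I$ and $\xi_{ab}(gh_j)\equiv g\,\xi_{ab}h_j$ modulo $\p$. So (\ref{eq:det}) gives $\det(\xi_{ab}h_j)\in\p$, which means that the system (\ref{eq:tangent}) has rank less than $m^2$. We obtain a nonzero $W\in K^{m\times m}$ and an $\R$-derivation $\delta$ of $K$ that satisfy (\ref{eq:delta}).

\medskip
\emph{Step 2: choosing an expansion.} Give $y_{ai}$ the weight of the generator $y$. This defines $\ord$ on $\R(y)$. Let $\mathcal O$ be the valuation ring of elements of nonnegative order. We construct real linear forms $\ell_1,\ldots,\ell_r$ in $P$ that are algebraically independent over $\R(y)$, and such that every $P_{ai}$ is integral over $\mathcal O[\ell_1,\ldots,\ell_r]$.

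This is Noether normalization over $\mathcal O$. Start with the list of all entries of $P$. If the current list $\ell_1,\ldots,\ell_r$ is algebraically dependent over $\R(y)$, then, because $\p$ is homogeneous, it satisfies a homogeneous relation of some degree $e\geq1$. Divide the relation by a coefficient of least order. Its reduction modulo the maximal ideal of $\mathcal O$ is a nonzero form, so it is nonzero at some real vector. After an invertible real linear change of the list, the coefficient of $\ell_r^e$ is thus a unit of $\mathcal O$. Then $\ell_r$ is integral over $\mathcal O[\ell_1,\ldots,\ell_{r-1}]$. Delete it and repeat. The final list is not empty, since by homogeneity an entry $P_{ai}$ that is algebraic over $\R(y)$ must be zero.

The $y_{ai}$ and $\ell_j$ form a transcendence basis of $K$ over $\R$. Expand $K$ with the given weights on the $y_{ai}$ and weight $0$ on the $\ell_j$. Integrality gives $\ord P\geq0$, and $\ord\ell_1=0$ then gives $\ord P=0$.

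\medskip
\emph{Step 3: the leading system.} Put $\nu=\ord W$ and $\mu=\nu+\ord\sigma+\ord\kappa$. Let $\bar W=[W]_\nu\neq0$, with rows $\bar W_a$. By (\ref{eq:delta}) and (A1),
\begin{equation}\label{eq:orders}
\ord\frac{\delta E_{ai}}{E_{ai}}\geq\mu,\qquad\ord\frac{\delta y_{ai}}{y_{ai}}>\mu\ \text{ for }y\neq E,\qquad\ord\delta P\geq\mu+1.
\end{equation}
So Lemma~\ref{lem:lead} gives a derivation $\bar\delta$ of $\bar K$. Let $C=\ker\bar\delta$. The leading coefficients of $\sigma_{ai},\sigma'_{ai},\kappa_{ai}$ are the monomials $\bar\sigma_{ai},\bar\sigma'_{ai},\bar\kappa_{ai}$, in the variables $z$ of the expansion. By (\ref{eq:orders}) and (A2), the elements $\bar\sigma_{ai}$ and $\bar\kappa_{ai}$ lie in $C$. Define
\[
\Lambda^a_i=\bar\kappa_{ai}\,(\bar\sigma_{1i},\ldots,\bar\sigma_{mi})\in C^m,\qquad u_{ai}=\bar\sigma'_{ai}/\bar\kappa_{ai}\neq0.
\]
For fixed $a$, the $mn$ entries of $\Lambda^a_1,\ldots,\Lambda^a_n$ are algebraically independent over $\R$ by (A3). These vectors are therefore in general position. By (A2), $u_{ai}$ is an element of $C$ times the leading coefficient of $E_{ai}$, so
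\begin{equation}\label{eq:u}
\bar\delta u_{ai}=\ip{\Lambda^a_i}{\bar W_a}\,u_{ai}.
\end{equation}
Let $\theta_c=\min_i\ord P_{ci}\geq0$. For rational $\theta\leq\theta_c$, take the coefficient of $t^{\theta+\ord\sigma'+\ord\sigma}$ in $G_{abc}=0$. This gives
\begin{equation}\label{eq:leadgoh}
\sum_i[P_{ci}]_\theta\,u_{ai}\,(\Lambda^a_i)_b=0\qquad\text{unless }a=b=c.
\end{equation}

\medskip
\emph{Step 4: the contradiction.} We first observe that
\begin{equation}\label{eq:small}
\bar W_a\neq0\ \text{ and }\ c\neq a\quad\Longrightarrow\quad\theta_c\geq1.
\end{equation}
Indeed, if $\theta_c<1$, then the elements $r_i=[P_{ci}]_{\theta_c}$ are not all zero, and they lie in $C$ by (\ref{eq:orders}). Equation (\ref{eq:leadgoh}) holds for every $b$, so $\sum_ir_iu_{ai}\Lambda^a_i=0$. Together with (\ref{eq:u}), this contradicts Lemma~\ref{lem:exp} with all $\gamma_i=0$.

Fix $a$ with $\bar W_a\neq0$. Since $\ord P=0$, (\ref{eq:small}) gives $\theta_a=0$. So the elements $\pi_i=[P_{ai}]_0\in C$ are not all zero. Applying (\ref{eq:small}) with $a$ and $c$ exchanged shows that $\bar W_c=0$ for every $c\neq a$. By (\ref{eq:u}), we then have $\bar\sigma'_{ci}\in C$ for $c\neq a$.

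Next let $c\neq a$ and $r_i=[P_{ci}]_1$. Since $\theta_c\geq1$, Lemma~\ref{lem:lead} and (\ref{eq:delta}) give
\[
\bar\delta r_i=[\delta P_{ci}]_{\mu+1}=\gamma_i\bar W_{ac},\qquad\text{where }\gamma_i=-\bar\sigma'_{ci}\,\pi_i\in C.
\]
By (\ref{eq:leadgoh}) with $\theta=1$, we also have $\sum_ir_iu_{ai}\Lambda^a_i=0$. Lemma~\ref{lem:exp} shows that all $r_i=0$. Some $\gamma_i$ is nonzero, so $\bar W_{ac}=0$.

Hence $\bar W_{aa}$ is the only nonzero entry of $\bar W$. Choose $b\neq a$ and put $q_i=\pi_iu_{ai}(\Lambda^a_i)_b$ and $\lambda_i=(\Lambda^a_i)_a\in C$. The $q_i$ are not all zero. Equation (\ref{eq:leadgoh}) with $c=a$ says that $\sum_iq_i=0$, and (\ref{eq:u}) says that $\bar\delta q_i=\bar W_{aa}\lambda_iq_i$. Applying $\bar W_{aa}^{-1}\bar\delta$ repeatedly gives $\sum_i\lambda_i^jq_i=0$ for all $j\geq0$. The $\lambda_i$ are distinct, so the Vandermonde matrix is invertible and $q=0$. This contradiction completes the proof.
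\end{proof}

It remains to prove the corollaries and Proposition~\ref{prop:exist}.

\begin{proof}\textbf{(Corollary~\ref{cor:open})}
The set $\mathcal U$ is open. Let $D\subset\mathcal U$ be a closed ball with center $M$ and radius $r$. We show that the image of $D$ contains every $Y$ with $\|Y-X_k(M)\|<\eta r^2/4$. Let $M'$ minimize
\[
\|X_k(M')-Y\|+\frac\eta4\|M'-M\|^2
\]
over $D$. The value at $M$ is smaller than every value on the boundary, so $M'$ is an interior point. If $X_k(M')\neq Y$, then $f(Z)=\|Z-Y\|$ is smooth near $X_k(M')$, with $\|f'\|=1$. By Theorem~\ref{thm:curv}, the Hessian of the displayed function at $M'$ has an eigenvalue at most $-\eta+\eta/2<0$. This is impossible at a minimum, so $X_k(M')=Y$ and the map is open. The second statement follows because every neighborhood of $(M,\theta)$ is mapped onto a neighborhood of $(X_k,\theta)$.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:square})}
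We may assume that $Q(X)\neq0$ and that $X$ has full rank. For any $\eps>0$ and large $k$, the local minima with $\Delta(M)>\eps$ have zero loss by Corollary~\ref{cor:open} and Theorem~\ref{thm:lvb}. It remains to choose $\eps$, independently of $k$, so that no critical point with $\Delta(M)\leq\eps$ has positive loss.

At such a point $(AX_k-Y)X_k^T=0$, and $X_k$ has full rank if $\eps$ is small. If $n\leq m$, this gives $AX_k=Y$. If $n>m$, it gives $A=YX_k^+$, where $Z^+=Z^T(ZZ^T)^{-1}$. Then $\partial L/\partial M_k=2A^T(AX_k-Y)\sigma(X_{k-1})^T$ is a continuous function of $(X_k,X_{k-1})$, whose value at $(X,X)$ is
\[
-2\,(YX^+)^T\,Y(I-X^+X)\,\sigma(X)^T.
\]
The functions $x_1,\ldots,x_m,\sigma(x_1)$ on $\R^m$ are linearly independent and $n>m$. So $(I-X^+X)\sigma(X)^T\neq0$ for almost every $X$. For almost every $Y$ we then have $Y(I-X^+X)\sigma(X)^T\neq0$, and $YX^+$ has rank $d$. The displayed matrix is thus nonzero, and for small $\eps$ there is no critical point with $\Delta(M)\leq\eps$.
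\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:flow})}
By Theorem~\ref{thm:flow}, outside a null set of initial points, a trajectory that stays in $\B_k(R)$ converges to a second order critical point. The limit lies in $\B_k(2R)$, and we apply Theorem~\ref{thm:main} with radius $2R$.
\end{proof}

\begin{proof}\textbf{(Proposition~\ref{prop:exist})}
(a) Let $X$ and $Y$ lie in the set $\Omega$ of Lemma~\ref{lem:bracket}, and apply Theorem~\ref{thm:chow} to the fields $T_{ab}$. The resulting map is an embedding on some closed disc of dimension $mn$ centered at $\tau^*$. Replace each flow $e^{\tau_jT_{ab}}$ by $N=\lfloor k/r\rfloor$ layers with weight $(\tau_j/N)e_ae_b^T$, and set the remaining weights to zero. These Euler approximations converge uniformly on the disc as $k\to\infty$. By the stability of the Brouwer degree, they take the value $Y$ for all large $k$. Their weights have norm at most $2r\max_j|\tau_j|/k$.

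(b) Let $\tau\neq0$ be small and put $\psi(x)=x+\tau\sigma(x)$. The points $(\tau I,0)$ and $(0,\tau I)$ lie in $\B_2(R)$ and both have output $\psi(X)$. The differentials of $M\mapsto X_2$ at these points are
\[
V_1\sigma(X)+V_2\,\sigma(\psi(X))\qquad\text{and}\qquad(V_1+V_2)\sigma(X)+\tau\,\sigma'(X)\odot(V_1\sigma(X)).
\]
The table of generators shows that $\sigma$ and $\sigma'$ are algebraically independent. Since $(\sigma\circ\psi-\sigma)/\tau\to\sigma\sigma'$, the functions $1,\sigma,\sigma\circ\psi$ are linearly independent for small $\tau$. So for each $a$, both of the families
\[
\{\sigma(x_b),\ \sigma(\psi(x_b))\}_{b\leq m}\qquad\text{and}\qquad\{\sigma(x_b),\ \sigma'(x_a)\sigma(x_b)\}_{b\leq m}
\]
are linearly independent on $\R^m$. Their spans differ, because $\sigma'(x_a)\sigma(x_b)$ with $b\neq a$ is not a sum of functions of one variable. Together they span at most $3m\leq n$ dimensions, so evaluation at the columns of almost every $X$ is injective on their joint span. For such $X$ the two differentials are injective and have different images.

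Small closed balls $D_1,D_2\subset\B_2(R)$ around the two points are thus mapped to embedded discs of equal dimension through $\psi(X)$, with different tangent spaces. Choose $Y$ on the first disc but not on the second, sufficiently close to $\psi(X)$. Then
\[
\min_{D_1}L_2<\min_{D_2}L_2<\min_{\partial D_2}L_2.
\]
These inequalities persist under small changes of $(X,Y)$, and they give a spurious local minimum inside $D_2$.
\end{proof}

\section{Conclusion}

In a linear network, adding layers creates no new spurious local minima. We have shown that in the near-identity region of a nonlinear residual network, adding enough layers removes them, for generic inputs and at any width of at least three. The reason is that neighboring layers interact at second order, and no nonzero gradient can cancel these interactions all along a moving trajectory.

The main open problem is to bound the depth, and in particular to decide whether a polynomial in $n$ suffices for random data. Our argument uses (A1)--(A3) and the fact that each block is linear in its weights. It does not cover ReLU, tanh, or blocks with two trained matrices. It would also be useful to know whether the radius $R/k$ can be replaced by a small constant, and when gradient descent stays in the region.

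\end{document}
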